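# The minimax price of matching the exponential fit under two-sided informative random censorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the closed-form exponential fit of Mansurov, Bozorov and Oltiyev can be protected against a wrong lifetime law. The censoring follows the two-sided informative model with fixed depths $\beta\ge0$ and $\theta>0$, the lifetime distribution is an arbitrary continuous one, and the loss is the sup-norm on the whole half-line. An estimator *matches* the fit if the positive part of its excess loss has mean $o(n^{-1/2})$. We prove that an estimator can match the fit at an exponential law and keep a worst-case risk of minimax order *if and only if* $\max(\beta,\theta)=1$. At that depth the minimax risk is asymptotic to $w\sqrt{\log\log n/(2n)}$, with $w$ explicit, and matching costs nothing, even in the constant. Under heavier censoring the minimax risk has order $n^{-\kappa}$, where $\kappa=1/(1+\max(\beta,\theta))$, and matching raises it to $(1+o(1))\,w\{(\frac12-\kappa)\log n/n\}^{\kappa}$. Under lighter censoring the price is an unbounded factor, which may grow arbitrarily slowly. One closed-form estimator, computed without knowledge of $\beta$ or $\theta$, matches the fit uniformly over all continuous laws and attains these bounds.

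## 1 Introduction

A lifetime $X$ is censored from both sides when the record shows only $Z=\max\{L,\min(X,Y)\}$ and which of the three variables produced it. Here $L$ is an entry time and $Y$ a withdrawal time. In the *informative* model their laws are tied to the distribution function (df) $F$ of $X$ by two exponents: $\beta$ measures the depth of left censoring and $\theta$ that of right censoring.

The case $\beta=0$ is the model of Koziol and Green (1976), in which $F$ is usually estimated by the power-type, or ACL, estimator (Abdushukurov 1987; Cheng and Lin 1987; Csörgő 1988). Gueye et al. (2026) give pointwise efficiency results for the corresponding observed-data model. The two-sided model was studied by Abdushukurov (1994). Abdushukurov and Mansurov (2023) proved weak convergence of its power-type estimator on compact intervals inside the support.

For exponential lifetimes, Mansurov et al. (2026) constructed a closed-form estimator of the scale. The fitted df converges at rate $n^{-1/2}$ in sup-norm at every censoring depth. In their simulations it beats the power-type estimator, and at $\beta=\theta=1$ it does so even for slightly misspecified laws, until the two error curves cross. Beyond the crossing the fit is held back by its approximation error. One would like to keep the accuracy of the fit wherever it is accurate, together with the worst-case guarantee of a semiparametric method. This paper determines when that is possible and what it costs otherwise.

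Several lines of work are close to this question. Miller (1983) compared parametric and product-limit estimation, and Grama et al. (2013) joined the product-limit estimator to a parametric tail. The whole-line behaviour of the product-limit estimator, including its slower convergence under heavy censoring, is known from Gill (1983) and Chen and Lo (1997). These results concern particular estimators. Compromises between a restricted and an unrestricted estimator go back to Hodges and Lehmann (1952), Efron and Morris (1971) and Bickel (1984); Armstrong et al. (2023) give a recent treatment for a scalar target. That adaptation can cost a logarithm was shown by Lepski (1990) and Brown and Low (1996). We use ideas from this literature, but know of no earlier determination of the sharp cost for a censored df, even when $\beta=0$.

Our contributions are as follows. They concern fixed $\beta\ge0$ and $\theta>0$, with both halves of the informative model in force and $F$ an arbitrary continuous df on $[0,\infty)$.

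1. The minimax sup-norm risk $R_n$ is found in order at every depth, and with its constant when $\max(\beta,\theta)=1$ (Theorem 5).
2. A closed-form estimator is constructed whose loss exceeds that of the exponential fit by $o(n^{-1/2})$ in mean, uniformly in $F$. When $\max(\beta,\theta)=1$ it is also asymptotically minimax, constant included (Theorem 7). The key is a reflection inequality (Lemma 6), which saves the factor two lost by the triangle inequality.
3. No estimator that matches the fit at even one exponential law can do better (Theorem 9). For $\max(\beta,\theta)>1$ the exact trade-off is obtained for every polynomially small excess loss below the minimax rate.

With $\kappa=1/(1+\max(\beta,\theta))$ and the constant $w$ of (6), the results are these.

| $\max(\beta,\theta)$ | minimax risk $R_n$ | best worst-case risk when the fit is matched |
|---|---|---|
| $<1$ | $\asymp n^{-1/2}$ | larger by a factor that tends to infinity, arbitrarily slowly |
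| $=1$ | $\sim w\sqrt{\log\log n/(2n)}$ | $\sim R_n$ |
| $>1$ | $\asymp n^{-\kappa}$ | $\sim w\{(\frac12-\kappa)\log n/n\}^{\kappa}$ |

Section 2 sets out the model and the criteria. Section 3 finds the minimax risk, and Section 4 contains the new estimator and the matching lower bounds. A discussion and a conclusion follow in Sections 5 and 6.

## 2 The informative model and its two estimators

### 2.1 The model

Let $X,L,Y$ be independent with dfs $F,K,G$, and put $N=1-(1-F)(1-G)$. We assume that $F$ belongs to the class $\mathcal F$ of continuous dfs with $F(0)=0$, and that

$$1-G=(1-F)^{\theta},\qquad K=N^{\beta}.\tag{1}$$

The value $\beta=0$ means $L=0$. We observe $n$ independent copies of $(Z,\Delta)$, where $\Delta=(\delta^{(0)},\delta^{(1)},\delta^{(2)})$ indicates whether $Z$ equals $L$, $X$ or $Y$. Put $\lambda=1/(1+\beta)$ and $\gamma=1/(1+\theta)$. The df $H=KN$ of $Z$ satisfies

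$$F=\varphi(H),\qquad \varphi=\varphi_{\lambda,\gamma},\qquad \varphi_{l,g}(u)=1-(1-u^{l})^{g}.\tag{2}$$

Since $N\,dK=(1-\lambda)\,dH$ and $K(1-G)\,dF=\lambda\gamma\,dH$, the elements $Z$ and $\Delta$ are independent (Abdushukurov 1994), with $p^{(0)}=\mathsf E\delta^{(0)}=1-\lambda$ and $p^{(1)}=\mathsf E\delta^{(1)}=\lambda\gamma$. As $F$ ranges over $\mathcal F$, so does $H$, while the law of $\Delta$ stays fixed.

Let $H_n$ be the empirical df of the $Z_i$ and let $p_n^{(0)},p_n^{(1)}$ be the observed frequencies. Put $\lambda_n=1-p_n^{(0)}$ and $\gamma_n=p_n^{(1)}/\lambda_n$. The power-type estimator is

$$F_n=\varphi_{\lambda_n,\gamma_n}(H_n).\tag{3}$$

Write $F_\alpha(x)=1-e^{-x/\alpha}$ and $H_\alpha=\varphi^{-1}(F_\alpha)$. The exponential fit of Mansurov et al. (2026) is

$$\widetilde F_n=F_{\alpha_n},\qquad \alpha_n=\frac1{np_n^{(1)}}\sum_{i=1}^nJ(i/n,\lambda_n)Z_{(i)},\qquad J(u,l)=1-(1-l)u^{-l}.\tag{4}$$

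If $p_n^{(1)}=0$ we set $\lambda_n=\gamma_n=\alpha_n=1$. Summation by parts shows that $\alpha_n>0$, because $J$ is nondecreasing in $u$ and $\int_x^1J(u,l)\,du=x^{1-l}-x$. The only result we take from that paper is its Theorem 3, on Fisher consistency:

$$\int_0^1J(u,\lambda)H_\alpha^{-1}(u)\,du=p^{(1)}\alpha,\qquad H_\alpha^{-1}(u)=-\alpha\gamma\log(1-u^\lambda).\tag{5}$$

For $\beta=0$ this is simply $\mathsf EZ=\alpha\gamma$.

### 2.2 Risk and regret

Let $\|\cdot\|$ be the sup-norm. For an estimator $\widehat F$ define

$$r_n(\widehat F,F)=\mathsf E_F\|\widehat F-F\|,\qquad \bar r_n(\widehat F)=\sup_{F\in\mathcal F}r_n(\widehat F,F),\qquad R_n=\inf_{\widehat F}\bar r_n(\widehat F).$$

The *regret* of $\widehat F$ relative to the exponential fit is

$$\rho_n(\widehat F,F)=\mathsf E_F\bigl(\|\widehat F-F\|-\|\widetilde F_n-F\|\bigr)_+ .$$

A sequence of estimators *matches the fit at $F$* if its regret at $F$ is $o(n^{-1/2})$. In the infimum and in all lower bounds the estimator may depend on $\beta$ and $\theta$.

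The answers involve two constants:

$$\kappa=\min(\lambda,\gamma),\qquad w=\begin{cases}\gamma,&\beta>\theta,\\ \lambda^{\gamma},&\beta\le\theta.\end{cases}\tag{6}$$

We call the censoring *light*, *critical* or *heavy* according as $\kappa>\frac12$, $\kappa=\frac12$ or $\kappa<\frac12$. Positive constants $C,c$ may change from line to line. They depend on fixed parameters only, never on $n$ or $F$, and $n$ is assumed large.

### 2.3 Two elementary bounds

Put $\varphi_0=\varphi$ and $\varphi_1(u)=1-\varphi(1-u)$. These functions describe the two ends of the support.

**Lemma 1.** *For $j=0,1$ and $0<u\le\frac34$,*

$$0<\varphi_j'(u)\le\kappa u^{\kappa-1}(w+Cu^{c}),\qquad |\varphi_j''(u)|\le Cu^{-1}\varphi_j'(u).\tag{7}$$

*For at least one $j$, called the dominant end, $\varphi_j'(u)\sim\kappa wu^{\kappa-1}$ as $u\downarrow0$. If $0<u\le\frac12$, $0\le v\le1$ and $h=|\sqrt v-\sqrt u|$, then*

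$$|\varphi_j(v)-\varphi_j(u)|\le Cu^{\kappa-1}|v-u|,\tag{8}$$

$$|\varphi_j(v)-\varphi_j(u)|\le\begin{cases}Ch,&\kappa=\frac12,\\ wh^{2\kappa}(1+Ch^{c}),&\kappa<\frac12.\end{cases}\tag{9}$$

*Proof.* We have $\varphi'(u)=\lambda\gamma u^{\lambda-1}(1-u^\lambda)^{\gamma-1}$. Hence $|\varphi''/\varphi'|\le C/\{u(1-u)\}$ and, on $(0,\frac34]$,

$$\varphi_0'(u)=\lambda\gamma u^{\lambda-1}\{1+O(u^\lambda)\},\qquad \varphi_1'(u)=\gamma\lambda^\gamma u^{\gamma-1}\{1+O(u)\}.$$

This gives (7) and the dominant end; when $\lambda=\gamma$, note that $\lambda^\gamma\ge\gamma$.

Both (8) and (9) are trivial for $v>\frac34$. For $u/2\le v\le\frac34$, (8) follows from the mean value theorem, and for $v<u/2$ it follows from $\varphi_j(u)\le Cu^\kappa$. For (9), integrating (7) bounds the left side by $w|v^\kappa-u^\kappa|+C|v^{\kappa+c}-u^{\kappa+c}|$. If $\kappa=\frac12$, this is at most $Ch$. If $\kappa<\frac12$, decrease $c$ so that $\kappa+c\le\frac12$, and use $|v^a-u^a|\le h^{2a}$ for $0<a\le\frac12$. ∎

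Next put

$$m_n=|p_n^{(0)}-p^{(0)}|+|p_n^{(1)}-p^{(1)}|,\qquad \zeta_n=\|\varphi_{\lambda_n,\gamma_n}-\varphi\|.$$

For $l,g\in(0,1]$, the inequality $v|\log v|\le1-v$ gives $|\partial_l\varphi_{l,g}|\le1/l$, and also $|\partial_g\varphi_{l,g}|\le1/g$. Therefore

$$|\lambda_n-\lambda|+|\gamma_n-\gamma|+\zeta_n\le Cm_n,\qquad \mathsf P(m_n>x)\le4e^{-nx^2/2}.\tag{10}$$

The first bound follows from smoothness when $m_n\le p^{(1)}/2$ and is trivial otherwise. The second is Hoeffding's inequality. In particular $\mathsf Em_n^2\le C/n$, and the event

$$\Omega_n=\{m_n\le n^{-1/2}\log n\}$$

fails with probability smaller than every power of $1/n$.

## 3 The minimax risk over continuous lifetime laws

### 3.1 The power-type estimator on the whole half-line

Write $Z_i=H^{-1}(U_i)$ with $U_i$ uniform, and let $\Gamma_n$ be the empirical df of the $U_i$. Put $\xi_n=\varphi(\Gamma_n)-\varphi$ and $e_n=\|F_n-F\|$. Since $H_n=\Gamma_n\circ H$, the law of $e_n$ does not depend on $F$, and

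$$\|F_n-F-\xi_n\circ H\|\le\zeta_n.\tag{11}$$

Bounds for $u\le\frac12$ transfer to $u\ge\frac12$ on replacing $U_i$ by $1-U_i$ and $\varphi_0$ by $\varphi_1$. Let $h_n(a)$ be the larger of $\sup_{u\le a}|\sqrt{\Gamma_n(u)}-\sqrt u|$ and the same quantity computed from the $1-U_i$.

**Lemma 2.** *For $1/n\le a\le\frac12$ and $t\ge1$,*

$$\mathsf P\bigl(\sqrt n\,h_n(a)>1+\sqrt t\bigr)\le Ct\log(2na)\,e^{-t}.$$

*Proof.* We use the ratio inequalities of Wellner (1978). The process $M(u)=\Gamma_n(u)/u$ is a reverse martingale, and $\mathsf Ez^{nbM(b)}\le e^{nb(z-1)}$ for $z>0$. By Doob's inequality, the events $\{\sup_{u\ge b}M(u)\ge z\}$ for $z>1$ and $\{\inf_{u\ge b}M(u)\le z\}$ for $z<1$ have probability at most $\exp\{-nb(z\log z-z+1)\}$. Since $z\log z-z+1\ge(\sqrt z-1)^2$,

$$\mathsf P\Bigl(\sup_{u\ge b}\bigl|\sqrt{M(u)}-1\bigr|>\sqrt{t/(nb)}\Bigr)\le2e^{-t}.$$

Apply this at the points $b=n^{-1}(1+1/t)^k\le a$, $k\ge0$, of which there are at most $1+2t\log(na)$. Outside the exceptional events, $|\sqrt{\Gamma_n(u)}-\sqrt u|\le\sqrt{(t+1)/n}$ on $[1/n,a]$. For $u<1/n$, both $\sqrt{\Gamma_n(u)}$ and $\sqrt u$ lie in $[0,(1+\sqrt t)/\sqrt n]$. ∎

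**Lemma 3.** *If $\kappa\ne\frac12$, then $\mathsf Ee_n^2\le Cn^{-2\min(\kappa,1/2)}$.*

*Proof.* By (8) and Doob's $L^2$ inequality, the supremum of $|\xi_n|$ over $[b,2b]\cap(0,\frac12]$ has $L^2$ norm at most $Cb^{\kappa}(nb)^{-1/2}$. Summing over $b=2^k/n\le\frac12$, $k\ge0$, gives $Cn^{-\min(\kappa,1/2)}$. For $u<1/n$, monotonicity gives $|\xi_n(u)|\le|\xi_n(1/n)|+2\varphi(1/n)$. Now use (10) and (11). ∎

In the critical case every dyadic block at the dominant end contributes the same order, and a Gaussian approximation is needed. We use two standard results.

The first is the coupling of Komlós et al. (1975). The $U_i$ and a Brownian bridge $B_n$ can be constructed so that

$$\mathsf P\Bigl(\sup_u|n(\Gamma_n(u)-u)-\sqrt nB_n(u)|>C\log n+x\Bigr)\le Ce^{-cx},\qquad x>0.$$

The second is Gaussian concentration (Boucheron et al. 2013, Chapter 5). If $W$ is a bounded separable centred Gaussian process with variances at most $\sigma^2$, and $f$ is a bounded function, then

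$$\mathsf E\exp\{y(\|f+W\|-\mathsf E\|f+W\|)\}\le e^{\sigma^2y^2/2},\qquad y\in\mathbb R.\tag{12}$$

The maximum of $k$ centred variables with such a moment generating function has mean at most $\sigma\sqrt{2\log k}$.

**Lemma 4.** *Let $\kappa=\frac12$ and $\omega_n=w\sqrt{\frac12\log\log n}$. The sample can be constructed together with a centred Gaussian process $W_n$ on $[0,1]$, with variances at most $C$, so that $\Xi_n=\|\sqrt n(F_n-F)-W_n\circ H\|$ satisfies*

$$\mathsf E\,\Xi_n\le C\sqrt{\log\log\log n}.\tag{13}$$

*Moreover, uniformly in $b\ge1$,*

$$\mathsf E(\sqrt n\,e_n-\omega_n-b)_+\le C/b+o(1).\tag{14}$$

*Proof.* Let $a_n=(\log n)^4/n$ and $I_n=[a_n,1-a_n]$. Put $W_n=\varphi'B_n$ on $I_n$ and $W_n=0$ elsewhere. By (7), its variances are bounded and, on $I_n$,

$$|W_n(u)|\le\frac w2\,\frac{|B_n(u)|}{\sqrt{u(1-u)}}+C\,\frac{|B_n(u)|}{\{u(1-u)\}^{1/2-c}}.$$

*Step 1: the Gaussian supremum.* The supremum of the second term over $(0,1)$ has finite mean. In the time scale $\log\{u/(1-u)\}$, the process $B_n(u)/\sqrt{u(1-u)}$ is a stationary Ornstein–Uhlenbeck process of unit variance, and $I_n$ is covered by at most $2\log n+1$ unit intervals. Applying (12) on each of them gives $\mathsf E\|W_n\|\le\omega_n+C$. A second use of (12) gives

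$$\mathsf E(\|W_n\|-\omega_n)_+^2\le C.\tag{15}$$

This is the iterated logarithm familiar from Jaeschke (1979).

*Step 2: the interior.* By the coupling and Lemma 2 with $t=3\log n$, there is an event $\mathcal E_n$ of probability $1-O(n^{-2})$ on which the coupling error is at most $C\log n$ and $h_n(\frac12)\le C\sqrt{\log n/n}$. On this event, for $a_n\le u\le\frac12$,

$$|\Gamma_n(u)-u|\le C\sqrt{u\log n/n}\le u/2.$$

Taylor's formula and (7) then give

$$|\sqrt n\,\xi_n(u)-W_n(u)|\le Cu^{-1/2}\frac{\log n}{\sqrt n}+C\sqrt n\,u^{-3/2}\frac{u\log n}{n}\le\frac C{\log n}.$$

Thus $\sup_{I_n}|\sqrt n\,\xi_n-W_n|\le1$ on $\mathcal E_n$.

*Step 3: the edges.* Let $V_n=\sqrt n\sup_{u\notin I_n}|\xi_n(u)|$. By (9), $V_n\le C\sqrt n\,h_n(a_n)$. Integrating the bound of Lemma 2 gives $\mathsf EV_n^2\le C\log\log\log n$.

*Step 4: conclusion.* On $\mathcal E_n$ we have $\Xi_n\le1+V_n+\sqrt n\zeta_n$. In all cases $\Xi_n\le\sqrt n+\|W_n\|$, so by (15) the complement of $\mathcal E_n$ contributes $o(1)$. This proves (13). On $\mathcal E_n$ we also have

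$$\sqrt n\,e_n-\omega_n\le(V_n-\omega_n)_++\bigl[(\|W_n\|-\omega_n)_++1+\sqrt n\zeta_n\bigr].$$

The first term has mean at most $\mathsf EV_n^2/\omega_n=o(1)$. The bracket has bounded second moment by (10) and (15). The inequality $(x-b)_+\le x^2/b$ now gives (14). ∎

### 3.2 The minimax risk

All alternatives used in the lower bounds have one form. Fix $\alpha>0$. For a continuous df $\Pi$ on $[0,1]$ put

$$F^\Pi=\varphi\circ\Pi\circ H_\alpha\in\mathcal F.$$

Under $F^\Pi$ the variables $H_\alpha(Z_i)$ have df $\Pi$, and the law of the $\Delta_i$ is unchanged. The uniform df gives $F_\alpha$. Write $\mathsf P_\Pi$ and $\mathsf P_\alpha$ for the laws of the sample, and $\Lambda=d\mathsf P_\Pi/d\mathsf P_\alpha$. Two choices of $\Pi$ will recur.

*The tent.* For fixed $t\ge4$, let $\Pi(u)=u+n^{-1/2}(t-t^2|u-\frac12|)_+$. Its density is $1+O(t^2n^{-1/2})$, and

$$\mathsf E_\alpha\Lambda^2=(1+2t^3/n)^n\le e^{2t^3},\qquad \sqrt n\,\|F^\Pi-F_\alpha\|\ge t\varphi'(\tfrac12)+o(1).\tag{16}$$

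*The empty tail.* For $\epsilon\le\frac12$, let $\Pi$ be uniform on $[\epsilon,1]$ if the dominant end is $j=0$, and uniform on $[0,1-\epsilon]$ otherwise. Then $\mathsf P_\Pi$ is $\mathsf P_\alpha$ conditioned on an event of probability $(1-\epsilon)^n$. As $\epsilon\to0$,

$$\Lambda\le(1-\epsilon)^{-n},\qquad \|F^\Pi-F_\alpha\|\ge\varphi_j(\epsilon)\sim w\epsilon^\kappa.\tag{17}$$

**Theorem 5.** *Under (1),*

$$R_n\asymp n^{-1/2}\ \ (\kappa>\tfrac12),\qquad R_n\sim w\sqrt{\frac{\log\log n}{2n}}\ \ (\kappa=\tfrac12),\qquad R_n\asymp n^{-\kappa}\ \ (\kappa<\tfrac12).$$

*The same relations hold for $r_n(F_n,F)$, which does not depend on $F\in\mathcal F$.*

*Proof.* The upper bounds are Lemma 3 and (14) with $b=1$. For $\kappa\ne\frac12$ we use the two-point inequality (Tsybakov 2009, Chapter 2)

$$2R_n\ge\|F^\Pi-F_\alpha\|\int\min(d\mathsf P_\Pi,d\mathsf P_\alpha).$$

For the tent with $t=4$ the integral is at least $1/(2\mathsf E_\alpha\Lambda^2)\ge c$, so $R_n\ge cn^{-1/2}$. For the empty tail with $\epsilon=1/n$ it is at least $\frac14$, so $R_n\ge cn^{-\kappa}$.

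Now let $\kappa=\frac12$. We use independent signs, as in Korostelev (1993), but place them on different scales of the tail. Reflecting $u\mapsto1-u$ if necessary, assume that the dominant end is $j=0$. Fix $\delta\in(0,1)$ and put

$$q=\log n,\qquad k_n=\Bigl\lfloor\frac{\log n}{8\log q}\Bigr\rfloor,\qquad T=\sqrt{2(1-\delta)\log\log n},$$

$$u_k=n^{-1/2}q^{2k},\qquad d_k=T\sqrt{u_k/n},\qquad 1\le k\le k_n.$$

Then $n^{-1/2}\le u_k\le n^{-1/4}$, and the cells $(u_k/q,qu_k]$ are disjoint. For $\varsigma\in\{-1,1\}^{k_n}$, obtain $\Pi_\varsigma$ from the uniform law by moving mass $\varsigma_kd_k$ from $(u_k,qu_k]$ to $(u_k/q,u_k]$, keeping the density constant on each piece. The density is $1+O(Tn^{-1/4})$, and $\Pi_\varsigma(u_k)=u_k+\varsigma_kd_k$. By Lemma 1, uniformly in $k$,

$$\varphi(u_k+d_k)-\varphi(u_k-d_k)\sim wT/\sqrt n .$$

An estimate with error below $(1-\delta)wT/(2\sqrt n)$ therefore determines every sign. We show that, under independent fair signs, no rule recovers them all with probability bounded away from zero.

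Let $\mu_k=(q-1/q)u_k$ be the mass of the $k$th cell and $\nu_k$ the number of observations in it. The joint law of the $\nu_k$ does not depend on $\varsigma$. Given these counts, the numbers of observations in the left pieces are independent and sufficient, with laws

$$\mathrm{Bin}(\nu_k,\;p+\varsigma_kd_k/\mu_k),\qquad p=1/(q+1).$$

The best probability of recovering all signs is thus $\mathsf E\prod_k(1-\pi_k)$, where $\pi_k$ is the conditional Bayes error in the $k$th binomial problem.

By Chebyshev's inequality, with probability tending to one, $|\nu_k/(n\mu_k)-1|\le n^{-1/8}$ for all $k$. On this event both binomial laws have variance $(1+o(1))nu_k$. Their means lie $(1+o(1))T$ standard deviations on either side of $\nu_kp$. The Bayes rule is a threshold rule. Wherever its threshold lies, under one of the two signs it errs whenever the count falls on the wrong side of $\nu_kp$. With $\Phi$ the normal df, the Berry–Esseen theorem gives, uniformly in $k$,

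$$\pi_k\ge\tfrac12\{1-\Phi((1+o(1))T)\}-O(n^{-1/4})=(\log n)^{-(1-\delta)+o(1)}.$$

Since $k_n=(\log n)^{1-o(1)}$, the product tends to zero. Hence $\liminf\sqrt nR_n/\omega_n\ge(1-\delta)^{3/2}$. Let $\delta\downarrow0$. ∎

## 4 Protecting the exponential fit

### 4.1 A closed-form estimator

Fix $s>0$ and a positive sequence $b_n\to\infty$ with $b_n=o(\sqrt{\log\log n})$. The default choice is $s=\frac12$. For $n\ge16$ put $\kappa_n=\min(\lambda_n,\gamma_n)$ and

$$\varepsilon_n=\frac1n\Bigl[(s-\kappa_n)_+\{\log n+(\log n)^{2/3}\}+\tfrac12\log\log n\Bigr],$$

$$\tau_n=\max\{\gamma_n\varepsilon_n^{\lambda_n},\,(\lambda_n\varepsilon_n)^{\gamma_n}\}+b_n/\sqrt n.\tag{18}$$

Let $D_n=\|F_n-\widetilde F_n\|$ and $\eta_n=(2\tau_n-D_n)_+$. The estimator is

$$F_n^*(x)=\operatorname{median}\{F_n(x)-\eta_n,\ \widetilde F_n(x),\ F_n(x)+\eta_n\}.\tag{19}$$

It clips the fit to a band around $F_n$, and *the band narrows as the two estimators move apart*. It equals $\widetilde F_n$ when $D_n\le\tau_n$ and $F_n$ when $D_n\ge2\tau_n$. It is a df, being nondecreasing, right-continuous and between $F_n$ and $\widetilde F_n$. The distance $D_n$ is found in one pass over the order statistics.

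A band of fixed width would give the limited translation rule of Efron and Morris (1971). For a single coordinate, (19) is the firm shrinkage of Gao and Bruce (1997). Here one width serves the whole curve, and this yields the following deterministic inequalities.

**Lemma 6.** *Put $D_n'=\|(F-\widetilde F_n)-(F_n-F)\|$. For every sample and every $F$,*

$$\|F_n^*-F\|\le e_n+\tau_n,\tag{20}$$

$$\|F_n^*-F\|\le\|\widetilde F_n-F\|+2(e_n-\tau_n)_+,\tag{21}$$

$$\|F_n^*-F\|\le\tau_n+2(e_n-\tau_n)_++\tfrac12(D_n'-D_n)_+\,\mathbb I\{\|\widetilde F_n-F\|\le4\tau_n\}.\tag{22}$$

*Proof.* Since $\|F_n^*-F_n\|\le\min(\eta_n,D_n)\le\tau_n$, we have (20). For the other bounds, fix a point at which $F\ge F_n^*$. The opposite case follows by changing all signs.

If $F_n^*\ge\widetilde F_n$ at this point, then $F-F_n^*\le\|\widetilde F_n-F\|$. Otherwise $F_n^*=F_n+\eta_n$, and

$$F-F_n^*\le e_n-\eta_n\le e_n+D_n-2\tau_n\le\|\widetilde F_n-F\|+2(e_n-\tau_n).$$

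This proves (21).

If $D_n\ge2\tau_n$, the loss is $e_n$ and (22) holds. If $e_n>2\tau_n$, it follows from (20). In the remaining case $\|\widetilde F_n-F\|\le4\tau_n$ and $\eta_n=2\tau_n-D_n$. If $F_n^*\ge F_n$ at the point, then $F-F_n^*\le e_n$. Otherwise

$$F_n^*=\max(\widetilde F_n,\,F_n-\eta_n)\ge\tfrac12(\widetilde F_n+F_n-\eta_n),$$

so that $F-F_n^*\le\frac12(D_n'+\eta_n)=\tau_n+\frac12(D_n'-D_n)$. ∎

At the critical depth $e_n$ and $\tau_n$ are both close to $R_n$, so (20) gives only $2R_n$. Inequality (22) does better because $D_n'$ is $D_n$ with the noise $F_n-F$ reflected, and that noise is nearly symmetric.

### 4.2 Regret and worst-case risk

**Theorem 7.** *Assume (1) and take $s=\frac12$. For all $\beta\ge0$ and $\theta>0$,*

$$\sup_{F\in\mathcal F}\rho_n(F_n^*,F)=o(n^{-1/2}),$$

*and*

$$\bar r_n(F_n^*)\le(1+o(1))\times\begin{cases}b_n/\sqrt n,&\kappa>\frac12,\\[2pt] w\sqrt{\log\log n/(2n)},&\kappa=\frac12,\\[2pt] w\{(s-\kappa)\log n/n\}^{\kappa},&\kappa<\frac12.\end{cases}\tag{23}$$

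*If $\kappa<\frac12$, any fixed $s>\kappa$ may be used. The regret is then $o(n^{-s})$ uniformly in $F$, and the last line of (23) holds.*

*Proof.* Let $\bar\varepsilon_n$ and $\bar\tau_n$ be the quantities in (18) computed from the true $\lambda,\gamma$. We have $n\bar\varepsilon_n\ge\frac12$ and $|\log\bar\varepsilon_n|=O(\log n)$. Hence, by (10),

$$\tau_n=\bar\tau_n\{1+O(n^{-1/2}\log^2n)\}\quad\text{on }\Omega_n.\tag{24}$$

For large $n$, $\bar\tau_n=w\bar\varepsilon_n^{\kappa}+b_n/\sqrt n$, which is asymptotic to the expression in (23) in each case. All losses are at most one, so the complement of $\Omega_n$ may be ignored. By (21), the regret at any $F$ is at most $2\mathsf E(e_n-\tau_n)_+$, a quantity free of $F$.

*(a) Light censoring.* Since $\tau_n\ge b_n/\sqrt n$, Lemma 3 gives

$$\mathsf E(e_n-\tau_n)_+\le\sqrt n\,\mathsf Ee_n^2/b_n=o(n^{-1/2}).$$

The risk bound follows from (20), because $\mathsf Ee_n=o(\bar\tau_n)$.

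*(b) Heavy censoring.* The risk bound follows in the same way. For the regret, put

$$t_1=(s-\kappa)\log n+\sqrt{\log n},\qquad t_2=(s+1)\log n,$$

and let $A_i=\{\sqrt n\,h_n(\frac12)\le1+\sqrt{t_i}\}$. Lemma 2 gives $\mathsf P(A_i^c)\le C(\log n)^2e^{-t_i}$. On $\Omega_n\cap A_i$, by (9)–(11),

$$e_n\le w\{(1+\sqrt{t_i})^2/n\}^{\kappa}\{1+O(n^{-c})\}.$$

Now $(1+\sqrt{t_1})^2=(s-\kappa)\log n+O(\sqrt{\log n})$, whereas $n\bar\varepsilon_n\ge(s-\kappa)\{\log n+(\log n)^{2/3}\}$. By (24), therefore, $e_n\le\tau_n$ on $\Omega_n\cap A_1$. On $\Omega_n\cap A_2$ we have $e_n\le C(\log n/n)^\kappa$. Consequently

$$\mathsf E(e_n-\tau_n)_+\le C\Bigl(\frac{\log n}n\Bigr)^{\kappa}(\log n)^2n^{\kappa-s}e^{-\sqrt{\log n}}+\mathsf P(A_2^c)+\mathsf P(\Omega_n^c)=o(n^{-s}).$$

*(c) Critical censoring.* On $\Omega_n$ we have $\sqrt n\,\tau_n=\omega_n+b_n+o(1)$. Thus (14) with $b=b_n/2$ gives $\mathsf E(e_n-\tau_n)_+=o(n^{-1/2})$, which settles the regret.

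It remains to bound the last term of (22). Use the construction of Lemma 4. For $a>0$ put

$$f_a=\sqrt n(F-F_a),\qquad S(a)=\|f_a-W_n\circ H\|-\|f_a+W_n\circ H\|.$$

Then $|\sqrt n(D_n'-D_n)-S(\alpha_n)|\le2\Xi_n$. For fixed $a$, the two norms in $S(a)$ have the same mean, since $W_n$ and $-W_n$ have the same law. By (12) and the Cauchy–Schwarz inequality,

$$\mathsf Ee^{yS(a)}\le e^{Cy^2},\qquad y\in\mathbb R,\tag{25}$$

with $C$ independent of $a$ and $F$.

On $\Omega_n$, the indicator in (22) vanishes unless $\alpha_n$ lies in the nonrandom set $\mathcal A=\{a:\|F_a-F\|\le5\bar\tau_n\}$. For all $a,a'>0$,

$$|e^{-1}-e^{-a/a'}|\le\|F_a-F_{a'}\|\le|\log(a/a')|.$$

The left inequality shows that $\log\mathcal A$ has diameter at most $C\bar\tau_n$. It therefore has an $n^{-1/2}$-net of at most $C\omega_n$ points. The right inequality shows that moving $a$ to the nearest net point changes $S(a)$ by at most $2$. By (25),

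$$\mathsf E\sup_{a\in\mathcal A}S(a)_+\le2+C\sqrt{\log(C\omega_n)}\le C\sqrt{\log\log\log n},$$

where an empty supremum is zero. Combining this with (13) and (22), we obtain

$$\sqrt n\,\bar r_n(F_n^*)\le\omega_n+b_n+C\sqrt{\log\log\log n}=(1+o(1))\,\omega_n.\qquad∎$$

### 4.3 Can the price be reduced?

To show that it cannot, we first check that the exponential fit barely reacts to the alternatives of Section 3.2.

**Lemma 8.** *If $\Pi$ has a density bounded by $2$, then*

$$\mathsf E_\Pi\|\widetilde F_n-F_\alpha\|\le Cn^{-1/2}+C\int_0^1\frac{|\Pi(u)-u|}{\{u(1-u)\}^{5/4}}\,du,$$

*with $C$ independent of $\Pi$. In particular, $r_n(\widetilde F_n,F_\alpha)=O(n^{-1/2})$.*

*Proof.* Let $\beta>0$ and fix $l$ with $\lambda<l<\min(1,\lambda+\frac14)$. On $\Omega_n$ we have $\lambda_n\le l$. Writing $u'=\lceil nu\rceil/n$, we then have $|J(u',\lambda_n)|\le u^{-l}$ and

$$|J(u',\lambda_n)-J(u,\lambda)|\le m_nu^{-l}(1+|\log u|)+n^{-1/2}u^{-\lambda-1/2}.$$

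Both functions of $u$ on the right are integrable against $H_\alpha^{-1}(u)$, which is $O(u^\lambda)$ at zero and logarithmic at one. Since $p_n^{(1)}\alpha_n=\int_0^1J(u',\lambda_n)H_n^{-1}(u)\,du$, equation (5) gives, on $\Omega_n$,

$$|\alpha_n-\alpha|\le C(m_n+n^{-1/2})+C\int_0^1u^{-l}|H_n^{-1}(u)-H_\alpha^{-1}(u)|\,du.$$

For $\beta=0$ the same bound holds with $l=0$, because $J(\cdot,\lambda_n)\equiv1$. By Tonelli's theorem the last integral equals

$$\frac1{1-l}\int_0^\infty|H_n^{1-l}-H_\alpha^{1-l}|\,dx\le\frac1{1-l}\int_0^\infty H_\alpha^{-l}|H_n-H_\alpha|\,dx.$$

Substitute $u=H_\alpha(x)$. Then $H_\alpha^{-l}\,dx\le C\{u(1-u)\}^{-5/4}du$. Since $\Pi(u)(1-\Pi(u))\le4u(1-u)$,

$$\mathsf E_\Pi|H_n(x)-u|\le|\Pi(u)-u|+2\sqrt{u(1-u)/n}.$$

Integrate, and use $\|F_a-F_\alpha\|\le2|a/\alpha-1|$ together with the bound on $\mathsf P(\Omega_n^c)$. ∎

**Theorem 9.** *Assume (1) and fix $\alpha>0$. Let $\widehat F_n$ be any estimators, possibly depending on $\alpha$, $\beta$ and $\theta$.*

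*(a) If $\rho_n(\widehat F_n,F_\alpha)=o(n^{-1/2})$, then $\sqrt n\,\bar r_n(\widehat F_n)\to\infty$.*

*(b) If $\kappa<\frac12$, $s>\kappa$ and $\rho_n(\widehat F_n,F_\alpha)=O(n^{-s})$, then*

$$\bar r_n(\widehat F_n)\ge(1-o(1))\,w\Bigl\{\frac{(s-\kappa)\log n}{n}\Bigr\}^{\kappa}.$$

*Proof.* Put $Q_n=(\|\widehat F_n-F_\alpha\|-\|\widetilde F_n-F_\alpha\|)_+$, so that $\mathsf E_\alpha Q_n$ is the regret.

(a) This is the classical superefficiency argument. Take the tent with fixed $t$. The function $\Pi(u)-u$ is supported in $[\frac14,\frac34]$ and has integral $n^{-1/2}$. By Lemma 8 and Markov's inequality there is a constant $C_0$, *not depending on $t$*, such that for large $n$

$$\mathsf P_\Pi(\sqrt n\|\widetilde F_n-F_\alpha\|\le C_0)\ge\tfrac12.$$

By (16) and the Cauchy–Schwarz inequality,

$$\mathsf P_\Pi(\sqrt nQ_n>1)\le\bigl(e^{2t^3}\sqrt n\,\mathsf E_\alpha Q_n\bigr)^{1/2}\to0.$$

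Thus $\sqrt n\|\widehat F_n-F_\alpha\|\le C_0+1$ with $\mathsf P_\Pi$-probability at least $\frac12-o(1)$. Using (16) again,

$$\liminf\sqrt n\,\bar r_n(\widehat F_n)\ge\tfrac12\{t\varphi'(\tfrac12)-C_0-1\}.$$

Let $t\to\infty$.

(b) We use a constrained-risk argument in the manner of Brown and Low (1996). Take the empty tail with $\epsilon=(s-\kappa)\log n/n$. A direct check gives $|\Pi(u)-u|\le\sqrt{2\epsilon u(1-u)}$, so Lemma 8 yields $\mathsf E_\Pi\|\widetilde F_n-F_\alpha\|\le C\sqrt\epsilon$. Also $(1-\epsilon)^{-n}\sim n^{s-\kappa}$. By (17),

$$\mathsf E_\Pi\|\widehat F_n-F_\alpha\|\le C\sqrt\epsilon+(1-\epsilon)^{-n}\,\mathsf E_\alpha Q_n=O(\sqrt\epsilon+n^{-\kappa})=o(\epsilon^\kappa).$$

The triangle inequality and (17) now give $r_n(\widehat F_n,F^\Pi)\ge(1-o(1))w\epsilon^\kappa$. ∎

**Corollary 10.** *Assume (1) and fix $\alpha>0$. There are estimators that match the fit at $F_\alpha$ and have worst-case risk $O(R_n)$ if and only if $\max(\beta,\theta)=1$. In that case $F_n^*$ with $s=\frac12$ satisfies, uniformly in $F\in\mathcal F$,*

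$$r_n(F_n^*,F)\le\min\bigl\{r_n(\widetilde F_n,F)+o(n^{-1/2}),\ (1+o(1))\,r_n(F_n,F)\bigr\}.$$

*Proof.* Combine Theorems 5, 7 and 9. ∎

*Remark 1.* Regret never exceeds risk. Under heavy censoring, Theorem 9(b) therefore applies to every estimator whose risk is $O(n^{-1/2})$ at one exponential law, however it is constructed. By Theorem 7 and Lemma 8, $F_n^*$ belongs to this class, so the constant is sharp there too. For example, at $(\beta,\theta)=(1,2)$ the least worst-case risk in the class is asymptotic to $\{\log n/(12n)\}^{1/3}$.

*Remark 2.* The logarithmic penalty does not require an empty tail. Replace $\Pi(u)$ in the proof of (b) by $(1-\delta)u+\delta\Pi(u)$, with $\delta>0$ small and fixed. The likelihood ratio obeys the same bound, and the result holds with $w\{1-(1-\delta)^\kappa\}$ in place of $w$. The new $\Pi$ has density within $\delta$ of one and satisfies $|\Pi(u)-u|\le2\delta u(1-u)$. By (7), the hazard rate of $F^\Pi$ is then within a factor $1+O(\delta)$ of $1/\alpha$ almost everywhere.

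## 5 Discussion

**Why one depth is special.** At the critical depth the error of $F_n$ is a maximum over about $\log n$ scales of the tail. It exceeds the fluctuation at any single point by a factor of order $\sqrt{\log\log n}$, and that margin leaves room to match the fit at no first-order cost. Under light censoring there is no such margin. Under heavy censoring, a tail expected to hold $(\frac12-\kappa)\log n$ observations is empty too often to be distrusted, and this event sets the price.

**The gain from the exponential assumption.** Mansurov et al. (2026, Section 4.3) report sup-norm gains of $2.1$ to $3.7$ over $F_n$ for $n\ge300$. They describe the two estimators as sharing the rate $\sqrt n$, which is true on compact interior intervals. On the whole half-line, Theorem 5 and Lemma 8 show that the gain tends to infinity whenever $\max(\beta,\theta)\ge1$. This covers four of their five designs. At $(\beta,\theta)=(1,2)$, their reported errors of $F_n$ for $n=50,100,300,1000$, multiplied by $n^{1/3}$, are $0.82$, $0.79$, $0.77$ and $0.76$, in line with Theorem 5.

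**The crossing of the error curves.** Their study of misspecified lifetime laws uses $\beta=\theta=1$, which is a critical design, with $R_n\sim\frac12\sqrt{\log\log n/n}$. By Corollary 10, a single estimator asymptotically does as well as the lower of the two risk curves, uniformly over continuous lifetime laws. Theorem 9(b) rules this out in their three heavy designs.

**Scope and limitations.** The sup-norm is invariant under increasing changes of the time scale. The results therefore carry over to the families $1-\exp\{-A(x)/\alpha\}$ with a known increasing bijection $A$ of $[0,\infty)$. Unlike $\alpha_n$, the estimator $F_n^*$ relies on both equations in (1). All statements are asymptotic for fixed $(\beta,\theta)$. Iterated logarithms grow slowly and no simulations were run, so the threshold (18) is not claimed to be well tuned for small samples. The constant in $R_n$ away from the critical depth is not determined here.

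## 6 Conclusion

In the two-sided informative model, the closed-form exponential fit can be made uniformly consistent over all continuous lifetime laws at a regret of $o(n^{-1/2})$. Its worst-case risk can then be brought down to the minimax level exactly when $\max(\beta,\theta)=1$. Under lighter censoring an arbitrarily slowly growing factor is unavoidable. Under heavier censoring the unavoidable factor has order $(\log n)^\kappa$, and estimator (19) attains the best possible constant.

## References

Abdushukurov AA (1987, 1994); Abdushukurov AA, Mansurov DR (2023). Cited as reported in Mansurov et al. (2026), Sections 1–2.

Armstrong TB, Kline P, Sun L (2023) Adapting to misspecification. arXiv:2305.14265.

Bickel PJ (1984) Parametric robustness: small biases can be worthwhile. Ann Statist 12:864–879.

Boucheron S, Lugosi G, Massart P (2013) Concentration Inequalities. Oxford University Press.

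Brown LD, Low MG (1996) A constrained risk inequality with applications to nonparametric functional estimation. Ann Statist 24:2524–2535.

Chen K, Lo SH (1997) On the rate of uniform convergence of the product-limit estimator: strong and weak laws. Ann Statist 25:1050–1087.

Cheng PE, Lin GD (1987) Maximum likelihood estimation of a survival function under the Koziol–Green proportional hazards model. Statist Probab Lett 5:75–80.

Csörgő S (1988) Estimation in the proportional hazards model of random censorship. Statistics 19:437–463.

Efron B, Morris C (1971) Limiting the risk of Bayes and empirical Bayes estimators, Part I. J Amer Statist Assoc 66:807–815.

Gao HY, Bruce AG (1997) WaveShrink with firm shrinkage. Statist Sinica 7:855–874.

Gill RD (1983) Large sample behaviour of the product-limit estimator on the whole line. Ann Statist 11:49–58.

Grama I, Tricot JM, Petiot JF (2013) Long term survival probabilities and Kaplan–Meier estimator. JSM Proceedings.

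Gueye D, Helali S, Wade M (2026) Max-stable survival copulas under dependent censoring: sharp identification and efficient inference. arXiv:2608.28867.

Hodges JL, Lehmann EL (1952) The use of previous experience in reaching statistical decisions. Ann Math Statist 23:396–407.

Jaeschke D (1979) The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. Ann Statist 7:108–115.

Komlós J, Major P, Tusnády G (1975) An approximation of partial sums of independent RV's, and the sample DF. I. Z Wahrsch Verw Gebiete 32:111–131.

Korostelev AP (1993) An asymptotically minimax regression estimator in the uniform norm up to exact constant. Theory Probab Appl 38:737–743.

Koziol JA, Green SB (1976) A Cramér–von Mises statistic for randomly censored data. Biometrika 63:465–474.

Lepski OV (1990) On a problem of adaptive estimation in Gaussian white noise. Theory Probab Appl 35:454–466.

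Mansurov DR, Bozorov SB, Oltiyev AB (2026) Closed-form estimation of the exponential scale under two-sided informative random censorship. arXiv:2609.12601.

Miller RG (1983) What price Kaplan–Meier? Biometrics 39:1077–1081.

Tsybakov AB (2009) Introduction to Nonparametric Estimation. Springer.

Wellner JA (1978) Limit theorems for the ratio of the empirical distribution function to the true distribution function. Z Wahrsch Verw Gebiete 45:73–88.
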